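# On the Sample Complexity of Learning Unlikely Events in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian networks are learned in order to answer conditional queries, and the evidence in a query is often too unlikely to appear in the training data. Guarantees in entropy distance say nothing about such queries until the error falls below the probability of the evidence, which can be exponentially small.

In this work we determine how many samples are needed to learn *all* the conditional probabilities of a network of unknown structure. Consider networks on $n$ variables with at most $k\ge 3$ parents per variable, whose table entries are at least a small constant. We show that the sample complexity is $\exp(\Theta(n^{1/3}))$. The upper bound is attained by the minimum description length (MDL) procedure. The lower bound holds for every procedure, even for one query about one variable that is announced in advance. For a larger constant $k$, it holds even when all table entries lie in $[0.49,0.51]$. We also show that polynomially many samples suffice if the variable ordering is known, if out-degrees are bounded, or if all dependencies are sufficiently weak.

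## 1 Introduction

A *Bayesian network* (BN) assigns probabilities to exponentially many events by means of a few small tables. Much of its appeal comes from this ability to extrapolate. A diagnostic network is expected to give a sensible posterior for a combination of findings that no patient in the database has shown.

Friedman and Yakhini [1996] analyzed the *minimum description length* (MDL) procedure for learning BNs, with error measured in entropy distance. Their bound grows polynomially in $1/m$, where the *skewness* $m$ is the smallest probability of a complete instance. They attribute this dependence to the difficulty of assessing unlikely events, and raise the question of reducing it. The question matters because $m\le 2^{-n}$ for every positive distribution on $n$ variables.

For average-case measures of error, the dependence on $m$ can be avoided [Höffgen 1993; Bhattacharyya et al. 2024b], because such measures give little weight to unlikely events. Greiner, Grove, and Schuurmans [1997] pointed out that this does not help when a network is judged by its answers to queries. So the underlying question remains: *how many samples does it take to assess the unlikely events of a Bayesian network?*

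Some assumption is needed, since a table row whose parent configuration is never observed cannot be learned. We assume that each variable has at most $k$ parents and that each table entry is at least $\gamma$. We do not assume faithfulness, and a variable may have any number of children. If the structure is known, then polynomially many samples determine every table, and hence every query, to a small relative error. One might expect the same when the structure is unknown. This turns out to be false, but the cost is also far below $1/m$.

Our main result is that, for fixed $k\ge3$, small $\gamma$ and large $n$, the sample complexity of answering all queries is

$$\exp\Big(\Theta\big(n^{1/3}\log^{2/3}\tfrac1\gamma\big)\Big).$$

For fixed $\gamma$ this is $\exp(\Theta(\log^{1/3}\frac1m))$. To our knowledge, the best earlier upper bound for this class was $\exp(O(n))$, and no superpolynomial lower bound was known.

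The upper bound follows from an inequality that bounds the largest log-ratio of two networks by their $\mathcal L_1$ distance, whatever their structures. For the lower bound we construct two networks of in-degree three that cannot be distinguished with $\exp(cn^{1/3})$ samples, although one answers a certain query with at most $0.1$ and the other with at least $0.9$.

The two bounds also show how the cost depends on the probability $p\le 1/n$ of the evidence. For fixed $k\ge 3$ and small fixed $\gamma$, it is $\min\{1/p,\ \exp(n^{1/3})\}^{\Theta(1)}$. Down to $p=\exp(-n^{1/3})$, no procedure improves more than polynomially on waiting for the evidence to occur. Below that level the cost stops growing.

Section 2 fixes notation. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 describes three cases of polynomial sample complexity, and Section 6 discusses earlier work and open questions.

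## 2 Learning Bayesian Networks

Let $\mathbf U=\{X_1,\dots,X_n\}$, $n\ge2$, be variables with finite ranges of size at least two. A network $B=\langle G,\Theta\rangle$ consists of a directed acyclic graph and a table $\theta_{x_i|\Pi_{x_i}}$ for each variable given its parents. The distribution $P_B$ is the product of the tables. A variable together with its parents is a *family*. We write $|G|$ for the number of free parameters. A structure has at most $|G|$ edges, at most $2|G|$ table entries, and in-degree at most $\log_2|G|$. Also $|G|\ge n$. Unmarked logarithms are natural.

A network is *$\gamma$-bounded* if all its table entries are at least $\gamma$. Let $\mathcal B(n,k,\gamma)$ be the class of $\gamma$-bounded networks on $n$ variables with in-degree at most $k$. We put

$$\lambda=\log\tfrac1\gamma\ \ge\log 2,\qquad \Lambda=n^{1/3}\lambda^{2/3},$$

and we assume $\lambda\le n$. Then $\lambda+\log n=O(\Lambda)$.

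The training set $\omega_N$ consists of $N\ge 2$ independent samples from a target $B^*=\langle G^*,\Theta^*\rangle$. Let $LL(B)$ be the log-likelihood of $B$ on $\omega_N$. Let $LL(G)$ be its maximum over the parameters for $G$. The maximum is attained by the observed conditional frequencies, with uniform rows for unobserved parent configurations. The MDL score with *penalty weight* $\psi(N)\ge0$ is

$$S_\psi(G)=LL(G)-|G|\,\psi(N).$$

The standard (BIC) weight is $\frac12\log N$. The procedure $Lrn_\psi$ returns a structure of highest score, with these frequencies as its parameters. The procedure $Lrn^k_\psi$ does the same among structures of in-degree at most $k$. Neither procedure smooths its estimates or knows $\gamma$. We count samples only, and ignore the cost of the search.

## 3 Sample Complexity

We first relate worst-case error to $\mathcal L_1$ error for a fixed pair of networks. We then apply this relation to the network learned from the sample.

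### 3.1 Worst-Case Distance

We measure error by

$$D_\infty(P,Q)=\max_{\mathbf u}\Big|\log\frac{P(\mathbf u)}{Q(\mathbf u)}\Big|.$$

This is within a factor of two of the distance of Chan and Darwiche [2005]. If $D_\infty(P,Q)\le\epsilon$, then summing over instances gives

$$e^{-2\epsilon}P(A\mid \mathbf e)\le Q(A\mid \mathbf e)\le e^{2\epsilon}P(A\mid \mathbf e)$$

for every event $A$ and all evidence $\mathbf e$, however unlikely. Conversely, a small relative error on all queries implies a small $D_\infty$.

We say that a function has *degree at most $d$* if it is a sum of functions of at most $d$ variables each. The log-ratio of two positive networks of in-degree $k$ has degree at most $k+1$. We therefore need to know how well a function of low degree can hide its large values from a sample.

### 3.2 Treatment of a Fixed Candidate

For a set $S$ of variables and instances $\mathbf x,\mathbf y$, define the mixed difference

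$$\Delta_Sf(\mathbf x,\mathbf y)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}f(\mathbf y_T,\mathbf x_{-T}).$$

If $f$ has degree at most $d$ and $|S|>d$, then $\Delta_Sf=0$.

We begin with a game. The variables $x_1,\dots,x_r$ of $f$ are assigned in order. At each step a player, who sees the earlier values, either *picks* the next value or lets an opponent choose it. The bound below does not depend on the sizes of the ranges.

**Lemma 3.1:** *If $f$ has degree at most $d$, where $d\ge1$, then the player can guarantee $|f(\mathbf x)|\ge12^{-dr}\|f\|_\infty$ with at most $d$ picks.*

**Proof:** Assume $f\ne0$. Let $f_t$ be the function that remains after $t$ steps. For $S\subseteq\{t+1,\dots,r\}$ let $a_t(S)=\max|\Delta_Sf_t|$, so that $a_t(\emptyset)=\|f_t\|_\infty$. Write $v=t+1$, and let $v\notin S$. Since $\Delta_{S\cup\{v\}}$ is the difference of $\Delta_S$ at two values of $x_v$, we have:

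1. $a_{t+1}(S)\le a_t(S)$ for every value of $x_v$, with equality for some value;
2. $a_{t+1}(S)\ge a_t(S)-a_t(S\cup\{v\})$ for every value of $x_v$;
3. $a_t(S\cup\{v\})\le2a_t(S)$.

Define weights that favor late variables:

$$w_t(S)=a_t(S)\prod_{i\in S}\frac{6^{\,i-t}}{3}.$$

The variable $v$ contributes a factor of $2$ to this product. Let $S_t$ maximize $w_t$, let $w_t^*$ be the maximum, and let $j=|S_t|$. By fact 1,

$$w_{t+1}(T)\le6^{-|T|}w^*_t\quad\text{for all }T\subseteq\{t+2,\dots,r\}.\tag{1}$$

If $v\notin S_t$, the player lets the opponent choose. Maximality gives $a_t(S_t\cup\{v\})\le a_t(S_t)/2$. By fact 2,

$$w^*_{t+1}\ge w_{t+1}(S_t)\ge\tfrac12\,6^{-j}w^*_t>6^{-j-1}w^*_t .$$

Comparing with (1), we get $|S_{t+1}|\le j$.

If $v\in S_t$, let $S'=S_t\setminus\{v\}$. The player picks a value for which $a_{t+1}(S')=a_t(S')$. By fact 3 this is at least $a_t(S_t)/2$, so

$$w^*_{t+1}\ge w_{t+1}(S')\ge\tfrac14\,6^{-(j-1)}w^*_t>6^{-j}w^*_t .$$

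Comparing with (1), we get $|S_{t+1}|\le j-1$.

Thus $|S_t|$ never increases, and it decreases at each pick. Since $|S_0|\le d$, there are at most $d$ picks. In both cases $w^*_{t+1}\ge12^{-d}w^*_t$. Finally, $w^*_0\ge\|f\|_\infty$ and $w^*_r=|f(\mathbf x)|$. ∎

We now let chance make the picks. The condition in the next lemma is that of Santha and Vazirani [1986].

**Lemma 3.2:** *Suppose that each of $Z_1,\dots,Z_h$ takes each of its values with probability at least $\gamma$, given any values of its predecessors. If $g$ has degree at most $d$, then for every integer $b\ge1$,*

$$\Pr\big(|g(\mathbf Z)|\ge12^{-d\lceil h/b\rceil}\|g\|_\infty\big)\ge\gamma^{db}.$$

**Proof:** Split the variables into $\lceil h/b\rceil$ consecutive blocks of size at most $b$, and treat each block as one variable. The degree is still at most $d$, and each block takes each value with conditional probability at least $\gamma^b$. Fix the strategy of Lemma 3.1. By backward induction, from a position with at most $j$ picks left, $\mathbf Z$ agrees with all remaining picks with probability at least $\gamma^{jb}$. If it agrees with every pick, it is an outcome of the strategy. ∎

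Applied to all $n$ variables, this lemma loses a factor of $\exp(O(\sqrt n))$. We do better by applying it only to variables with many children, of which there are few.

**Theorem 3.3:** *Let $P$ be given by a $\gamma$-bounded network with at most $E\ge1$ edges and families of size at most $d$. Let $Q$ be any distribution that is a product of nonnegative functions of at most $d$ variables each. Then*

$$\min\{1,D_\infty(P,Q)\}\le\Big(72\,n\,\gamma^{-3}\exp\big(5E^{1/3}\lambda^{2/3}\big)\Big)^{d}\,\|P-Q\|_1 .$$

**Proof:** We may assume that $Q$ is positive. Otherwise, add $t>0$ to each factor, normalize, and let $t\to0$. Let $f=\log(P/Q)$ and $\phi(t)=\min\{1,|t|\}$. The function $\phi$ is subadditive, and $\phi(t)\le2|1-e^{-t}|$. Hence

$$\mathbb E_P\,\phi(f)\le2\|P-Q\|_1.\tag{2}$$

Fix an integer $b\ge1$. Let $H$ be the set of variables with more than $b$ children in the network of $P$, and let $L$ be the rest. Then $|H|\le E/b$. Choose $\mathbf y$ with $|f(\mathbf y)|=\|f\|_\infty$, and let $g(\mathbf x_H)=f(\mathbf y_L,\mathbf x_H)$. The function $g$ has degree at most $d$, and $\|g\|_\infty=\|f\|_\infty$.

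By Möbius inversion, $g(\mathbf x_H)=\sum_{S\subseteq L,\,|S|\le d}\Delta_Sf(\mathbf x,\mathbf y)$. This is a signed sum of at most $(2n+1)^d$ terms $f(\mathbf y_T,\mathbf x_{-T})$, with $T\subseteq L$ and $|T|\le d$.

Fix such a $T$. At most $d(b+1)$ tables mention a variable in $T$. Let $A(\mathbf x_{-T})$ be the product of the other tables. Then $P(\mathbf y_T,\mathbf x_{-T})\ge\gamma^{d(b+1)}A$. Also $P(\mathbf x_{-T})\le A$, because the product of the tables of the variables in $T$ sums to one over $\mathbf x_T$, and all other entries are at most one. So $P(\mathbf x_{-T})\le\gamma^{-d(b+1)}P(\mathbf y_T,\mathbf x_{-T})$, and therefore

$$\mathbb E_P\,\phi\big(f(\mathbf y_T,\mathbf X_{-T})\big)\le\gamma^{-d(b+1)}\,\mathbb E_P\,\phi(f).$$

By subadditivity,

$$\mathbb E_P\,\phi(g)\le(2n+1)^d\,\gamma^{-d(b+1)}\,\mathbb E_P\,\phi(f).\tag{3}$$

List $H$ in topological order. The conditional probabilities of each of its variables given the earlier ones are averages of table entries, so Lemma 3.2 applies. It gives

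$$\mathbb E_P\,\phi(g)\ge\gamma^{db}\,12^{-d(E/b^2+1)}\,\phi(\|f\|_\infty).\tag{4}$$

Take $b=\lceil(E/\lambda)^{1/3}\rceil$. Then $E/b^2\le E^{1/3}\lambda^{2/3}$ and $\lambda b\le E^{1/3}\lambda^{2/3}+\lambda$. Combining (2), (3) and (4) proves the claim. ∎

### 3.3 Treatment of the Learned Network

It remains to bound the $\mathcal L_1$ error and the family sizes of the learned network. The first bound uses the standard argument of Barron and Cover [1991].

**Lemma 3.4:** *Let $\hat B=\langle\hat G,\hat\Theta\rangle$ maximize $S_\psi$ over any set of structures that contains $G^*$, where $B^*$ is $\gamma$-bounded. With probability at least $1-\delta/3$,*

$$N\|P_{B^*}-P_{\hat B}\|_1^2\le16|\hat G|\log\big(2n(N+1)\big)+4|G^*|\psi(N)+8\log\tfrac1\delta .$$

**Proof:** Write $P=P_{B^*}$. There are at most $n^{2j}$ structures with $|G|=j$. The fitted parameters of each are determined by at most $2j$ counts. So the possible outputs of size $j$ form a fixed set of at most $(n(N+1))^{2j}$ networks.

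For one such network $B$, let $A_B=\sum_{\mathbf u}\sqrt{P(\mathbf u)P_B(\mathbf u)}$. The expectation of $\exp(\frac12[LL(B)-LL(B^*)])$ is $A_B^N$. By Markov's inequality and a union bound, with probability at least $1-\delta\sum_{j\ge1}4^{-j}$ all these networks satisfy

$$\tfrac12[LL(B)-LL(B^*)]\le N\log A_B+2j\log\big(2n(N+1)\big)+\log\tfrac1\delta .$$

Since $\hat G$ scores at least as well as $G^*$, we have $LL(\hat B)-LL(B^*)\ge-|G^*|\psi(N)$. The claim follows from $\|P-P_B\|_1^2\le4(1-A_B^2)\le-8\log A_B$. ∎

For the second bound we use a theorem of Agrawal [2020]. If $\hat P$ is the empirical distribution of $N$ samples from a distribution $P$ on $q$ points, and $D$ is entropy distance, then $\mathbb E\exp(tND(\hat P\|P))\le(1-t)^{-(q-1)}$ for $0\le t<1$.

**Lemma 3.5:** *Suppose that $\psi(N)\ge20\log(4n)$ and $\delta\ge e^{-n}$. With probability at least $1-2\delta/3$, the structure $\hat G$ of Lemma 3.4 satisfies $|\hat G|\le2|G^*|+n^2$.*

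**Proof:** Let $F$ be a nonempty set of variables with $q_F$ joint values. Taking $t=\frac12$, we get $\Pr(ND(\hat P_F\|P_F)\ge2q_F+2u)\le e^{-u}$. Put $u=|F|\log(4n)+\log\frac1\delta$. With probability at least $1-\delta/3$, every $F$ satisfies

$$ND(\hat P_F\|P_F)\le4q_F\log(4n)+2\log\tfrac1\delta .$$

Let $B_G$ be the network on $G$ whose tables are the true conditional probabilities. By the chain rule, $LL(G)-LL(B_G)$ is at most the sum of $ND(\hat P_F\|P_F)$ over the families of $G$. By Markov's inequality and a union bound, with probability at least $1-\delta/3$ every $G$ satisfies $LL(B_G)-LL(B^*)\le2|G|\log(2n)+\log\frac1\delta$. On both events,

$$\psi(N)\big(|\hat G|-|G^*|\big)\le LL(\hat G)-LL(B^*)\le10|\hat G|\log(4n)+3n\log\tfrac1\delta .$$

The first term on the right is at most $\frac12\psi(N)|\hat G|$, and the claim follows. ∎

**Theorem 3.6:** *For each $k\ge 1$ there is a constant $C_k$ with the following property. Let $B^*\in\mathcal B(n,k,\gamma)$ and $0<\epsilon,\delta<1$. If*

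$$\frac{N}{\psi(N)+\log N+\log\frac1\delta}\ \ge\ \frac{\exp(C_k\Lambda)}{\epsilon^2},$$

*then $\Pr\big(D_\infty(P_{B^*},P_{Lrn^k_\psi(\omega_N)})>\epsilon\big)\le\delta$. If $\psi(N)\ge\frac12\log N$ and $\delta\ge e^{-n}$, the same holds for the unrestricted procedure $Lrn_\psi$, with $\Lambda\log|G^*|$ in place of $\Lambda$.*

**Proof:** Each variable has at most $1/\gamma$ values. So every structure of in-degree at most $k$ has $|G|\le n\gamma^{-k-1}=e^{O_k(\Lambda)}$. The first claim follows from Lemma 3.4 and Theorem 3.3, with $E=kn$ and $d=k+1$.

In the second claim, a large $C_k$ ensures $N\ge(4n)^{40}$, so Lemma 3.5 applies and gives $|\hat G|\le3|G^*|^2$. The families of both networks then have size $d=O(\log|G^*|)$, and we conclude in the same way. ∎

In particular, with the BIC weight, $Lrn^k_\psi$ answers every query to within a factor $e^{\pm2\epsilon}$ after $\exp(O_k(\Lambda))\,\epsilon^{-2}\log\frac2{\epsilon\delta}$ samples.

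## 4 A Matching Lower Bound

We now construct two networks that are almost indistinguishable but disagree on a query. The construction has two main parts. A *controller* keeps a weighted sum $R$ of noisy variables exponentially close to zero, except on a rare event. A *probe* is a subnetwork that can be oriented in two ways, with a log-ratio proportional to $R$. On typical instances the two orientations look the same. Given evidence that forces $R$ away from zero, they do not.

All variables take values in $\{-1,1\}$. We treat two settings together.

- **Setting (a):** $k=3$ and $\gamma\le\gamma_0$, a small absolute constant. Put $\alpha=\frac1{50}$ and $\beta=\frac1{200}$.
- **Setting (b):** $\gamma<\frac12$ is arbitrary, and $k=k(\gamma)$ is large enough. Put $\alpha=\frac14+\frac\gamma2$ and $\beta=\frac{\alpha-\gamma}4$.

Let $\eta=1-2\alpha$ and $q=\lceil1/\eta\rceil$. In this section, positive constants $c,C$ and those in $O(\cdot)$ are absolute in setting (a) and depend only on $\gamma$ in setting (b).

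### 4.1 Computing with Noisy Tables

We use the method of von Neumann [1956], with restoring maps as in [Pippenger 1985]. A *noisy gate* is a variable that equals a fixed function of its parents, flipped by an independent coin with probability $\gamma$. A *bundle* is a list of $b$ variables. It *represents* a bit if at most $\alpha b$ of its members differ from that bit.

**Lemma 4.1:** *Consider a Boolean circuit of fan-in two, with $s$ inputs and gates in total. It can be simulated by $O(sb)$ noisy gates of in-degree at most $k$, with one bundle for each input and each gate. There is an event, determined by the coins of these noisy gates and of probability at least $1-se^{-c\lambda b}$, on which every bundle represents the value computed by the circuit from the actual inputs. An input may be any variable created earlier, including a member of an earlier bundle.*

**Proof:** Choose $b$ tuples $I_1,\dots,I_b\in\{1,\dots,b\}^\nu$ at random, where $\nu$ is odd. For a fixed set of at most $\alpha b$ positions, a tuple has a majority of its entries in the set with probability at most $p=\exp(-2\nu(\frac12-\alpha)^2)$. The probability that this happens to more than $\beta b$ tuples, for some such set, is at most $4^bp^{\beta b}$. This is less than one for a large constant $\nu$. Fix tuples for which it never happens.

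The bundle of an input consists of $b$ noisy copies of it. In the bundle of a gate, the $i$th member takes the majority along $I_i$ in each incoming bundle and applies the gate to the results. In setting (b) this is a single noisy gate with at most $2\nu$ parents. In setting (a) each member is the last gate of its own constant-size circuit of noisy gates of in-degree two.

Call a member *faulty* if any of its own noisy gates is flipped. If every bundle has at most $(\alpha-2\beta)b$ faulty members, then by induction every bundle represents the right value.

Faults are independent. In setting (a), a bundle has too many with probability at most $2^b(C\gamma)^{b/100}\le\gamma^{b/200}$, for small $\gamma_0$. In setting (b) we have $\alpha-2\beta=\gamma+2\beta$, and Hoeffding's inequality gives the bound $e^{-8\beta^2b}$. A union bound completes the proof. ∎

### 4.2 The Controller

No variable can be set exactly, but its error can be measured and then cancelled by later variables of smaller weight. The same principle is used in analog-to-digital conversion with imperfect quantizers [Daubechies et al. 2006].

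**Lemma 4.2:** *For integers $b,r\ge2$ there is a $\gamma$-bounded network of in-degree at most $k$ on $O(rb^2)$ variables with the following property. It contains variables $W_1,\dots,W_J$, where $J=qrb$, and there are weights $c_j>0$ with $\sum_j c_j\le1$, such that $R=\sum_jc_jW_j$ satisfies*

1. *$\Pr(|R|>2^{-r})\le Crb\,e^{-c\lambda b}$;*
2. *$R\ge\frac12$ whenever $W_1=\dots=W_{2qb}=1$.*

**Proof:** We maintain an integer counter $\xi$, initially zero, through $r$ stages. Each stage doubles $\xi$ and then repeats the following step $q$ times: create a bundle that represents $-\mathrm{sgn}(\xi)$, and add the actual sum of its $b$ members to $\xi$. Here $\mathrm{sgn}(0)=1$. The members of these $qr$ bundles, in order, are $W_1,\dots,W_J$.

Suppose that all bundles represent the right values. The sum added in a step then has sign $-\mathrm{sgn}(\xi)$ and magnitude between $\eta b$ and $b$. So the step changes $|\xi|$ to at most $\max\{|\xi|-\eta b,\,b\}$. Since $q\eta\ge1$, induction shows that $|\xi|\le2b$ throughout and that $|\xi|\le b$ at the end of each stage.

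The counter can therefore be stored in $O(\log b)$ bits. A step needs $O(b)$ inputs and gates, since a tree of adders sums $b$ bits with $O(b)$ gates. We implement the whole process by Lemma 4.1, with $s=O(rb)$.

Give each $W_j$ of stage $i$ the weight $2^{-i}/(qb)$. On the event of Lemma 4.1, the final counter is $\xi=2^rqbR$, so $|R|\le2^{-r}$. This proves part 1. For part 2, the first two stages have total weight $\frac34$, and the others have total weight less than $\frac14$. ∎

### 4.3 The Probe

Next we make $R$ appear in the log-ratio of two networks. This must be done exactly, although no table can read more than $k$ of the terms of $R$.

**Lemma 4.3:** *Let $R=\sum_{j\le J}c_jW_j$, where $J\ge 2$, $c_j>0$ and $\sum_jc_j\le1$. We can add $O(J)$ variables $V,\mathbf Z,V'$, with in-degree at most $k$ and $\gamma$-bounded tables, such that $V$ is a fair coin without parents and, for some $a$ with $cJ^{-1/6}\le a\le1$,*

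$$\frac{P(V=v,\ \mathbf z,\ V'=v'\mid\mathbf w)}{P(V=v',\ \mathbf z,\ V'=v\mid\mathbf w)}=e^{-a(v-v')R}.\tag{5}$$

*Moreover, $\mathbb E_P[V'\mid\mathbf w]\ge a/8$ whenever $R\ge\frac12$.*

**Proof:** In setting (a) let $\mu=0.9$ and $\kappa=2$. In setting (b) let $\mu=\frac12-\gamma$ and $\kappa=\lceil\mu^{-6}\rceil$. In both cases $\mu\ge\kappa^{-1/6}$ and $(1-\mu)/2>\gamma$. Let $\tau\le1$ be a small positive constant.

Form a tree with leaves $W_1,\dots,W_J$, all at depth $h=\lceil\log_\kappa J\rceil$, in which each internal node has at most $\kappa$ *inputs* from the level below. It can be chosen with $O(J)$ internal nodes. These nodes are the variables $\mathbf Z$, and the top one is $Z_0$. Put $a=\tau\mu^h\ge\tau\mu J^{-1/6}$. Assign the number $t_{W_j}=ac_j$ to each leaf. For an internal node $Z$, whose inputs $U$ have values $u$, define

$$t_Z=\frac1\mu\sum_Ut_U,\qquad\sigma_Z=\sum_Ut_U\,u .$$

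Then $|\sigma_Z|\le\mu t_Z$ and $0<t_Z\le\tau$. The parents of $Z$ are its inputs and $V$, and its table is

$$P(z\mid\text{inputs},v)=\frac12\Big(1+z\,\frac{\tanh\sigma_Z}{\tanh t_Z}\Big)\cdot\frac{1+vz\tanh t_Z}{1+v\tanh\sigma_Z}.\tag{6}$$

Summing over $z=\pm1$ gives one. The only parent of $V'$ is $Z_0$, and

$$P(v'\mid z_0)=\frac{\exp(t_{Z_0}v'z_0)}{2\cosh t_{Z_0}}.$$

All in-degrees are at most $\kappa+1$, which is three in setting (a). The entries in (6) are at least $\frac12(1-\mu\tau/\tanh\tau)e^{-2\tau}$, which tends to $(1-\mu)/2$ as $\tau\to0$. So we can choose $\tau$ such that these entries are at least $\gamma$, and those of $V'$ are at least $\max\{\gamma,\frac14\}$.

For $s=\pm1$ we have $1+s\tanh t=e^{st}/\cosh t$. Hence (6) equals $\exp(v(t_Zz-\sigma_Z))$ times a factor that does not involve $v$. The sum of $t_Zz-\sigma_Z$ over the internal nodes telescopes to $t_{Z_0}z_0-aR$. Therefore

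$$P(v,\mathbf z,v'\mid\mathbf w)=F(\mathbf z,\mathbf w)\exp\big(t_{Z_0}z_0(v+v')-avR\big)$$

for some positive function $F$. This proves (5).

Finally, $\mathbb E_P[V\mid\mathbf w]=0$, so (5) gives

$$\mathbb E_P[V'\mid\mathbf w]=\mathbb E_P[V'-V\mid\mathbf w]=2P(V=-1,V'=1\mid\mathbf w)\,(1-e^{-2aR}).$$

The probability on the right is at least $\frac18$. If $R\ge\frac12$, the last factor is at least $1-e^{-a}\ge a/2$. ∎

### 4.4 Two Indistinguishable Networks

Let $g=0.9$ in setting (a), and let $g=0.9(\frac12-\gamma)$ in setting (b).

**Theorem 4.4:** *In either setting, let $b\ge C\lambda$ be an integer and let $n\ge C\lambda b^3$. There are two networks in $\mathcal B(n,k,\gamma)$, with distributions $P$ and $Q$, a variable $Y$, and an assignment $\mathbf e$ to $2qb$ variables, such that*

$$\|P-Q\|_1\le e^{-c\lambda b},\qquad P(\mathbf e)=Q(\mathbf e)\ge\gamma^{2qb},\qquad Q(Y=1\mid\mathbf e)-P(Y=1\mid\mathbf e)\ge g .$$

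**Proof:** Take the controller of Lemma 4.2 with $r=\lceil\lambda b\rceil$, and let $\mathbf e$ be the assignment $W_1=\dots=W_{2qb}=1$. Attach

$$M=\big\lceil512\,a^{-2}\log(100/\eta)\big\rceil$$

copies $(V_i,\mathbf Z_i,V_i')$ of the probe to the same $W_j$. Since $J=O(\lambda b^2)=O(b^3)$, we have $M=O(J^{1/3})=O(b)$. Using Lemma 4.1, add a circuit of size $O(M)$ that outputs $1$ if $\sum_iV_i>Ma/16$, and $-1$ otherwise. The number of variables is $O(rb^2+MJ+Mb)=O(\lambda b^3)$. Pad with independent fair coins to reach $n$ variables. This defines $P$.

To define $Q$, exchange the roles of $V_i$ and $V_i'$ inside every probe. The controller and the final circuit are unchanged. In particular, the circuit still reads the variables $V_i$. Both networks belong to $\mathcal B(n,k,\gamma)$. The controller has the same distribution in both, which gives the claim about $P(\mathbf e)$.

By (5), $\log(P/Q)=-aR\sum_i(v_i-v_i')$, which is at most $2M|R|$ in absolute value. Hence

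$$\|P-Q\|_1=2\,\mathbb E_P(1-Q/P)_+\le4M\,2^{-r}+2P(|R|>2^{-r}).$$

By Lemma 4.2 this is at most $e^{-c\lambda b}$, after adjusting the constants.

Now condition on $\mathbf e$, so that $R\ge\frac12$. The evidence concerns only the controller, so it does not change the conditional distribution of the other variables given the controller. Under $P$, the $V_i$ are independent fair coins. Under $Q$, given the controller, they are independent with means at least $a/8$. By Hoeffding's inequality, the correct output of the circuit is $-1$ under $P$ and $1$ under $Q$, except with probability $e^{-Ma^2/512}\le\eta/100$ in each case. The simulation of the circuit fails with probability $O(M)e^{-c\lambda b}\le\eta/100$.

So the average of $P(Y=1\mid\mathbf e)+Q(Y=-1\mid\mathbf e)$ over the members $Y$ of the output bundle is at most $2\alpha+\eta/25$. Some member therefore satisfies $Q(Y=1\mid\mathbf e)-P(Y=1\mid\mathbf e)\ge0.96\,\eta\ge g$. ∎

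The two networks are close in entropy distance as well, since $D(P\|Q)+D(Q\|P)\le2M\|P-Q\|_1$.

**Corollary 4.5:** *In either setting, let $n\ge C\lambda^4$. There is a single query $\Pr(Y=1\mid\mathbf e)$ with the following property. For every procedure that uses at most $\exp(c\Lambda)$ samples, there is a target in $\mathcal B(n,k,\gamma)$ on which its answer is off by at least $g/2$ with probability greater than $\frac13$.*

**Proof:** Apply Theorem 4.4 with the largest admissible $b$, so that $\lambda b=\Omega(\Lambda)$. If $N\|P-Q\|_1\le\frac12$, then the two distributions of $\omega_N$ are within $\frac14$ in total variation. Any test between them then errs with probability at least $\frac38$ on one of them. An answer that is off by less than $g/2$ identifies the target. ∎

Theorem 3.6 and Corollary 4.5 together give the bound $\exp(\Theta(\Lambda))$ stated in the introduction, for example with $\epsilon=0.1$ and $\delta=\frac13$. Setting (b) with $\gamma=0.49$ gives the claim about nearly uniform tables. Varying $b$ gives the dependence on the evidence.

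**Corollary 4.6:** *Fix $k\ge3$ and $\gamma\le\gamma_0$. Let $N(n,p)$ be the least number of samples with which some procedure, for every target in $\mathcal B(n,k,\gamma)$ and with probability at least $\frac23$, answers to within $0.1$ all queries whose evidence has probability at least $p$. For large $n$ and all $p\le1/n$,*

$$\log N(n,p)=\Theta\Big(\min\big\{\log\tfrac1p,\ n^{1/3}\big\}\Big).$$

**Proof:** If $\|P-Q\|_1<P(\mathbf e)$, then $|P(A\mid\mathbf e)-Q(A\mid\mathbf e)|\le\|P-Q\|_1/P(\mathbf e)$. So by Lemma 3.4, $O(np^{-2}\log(n/p))$ samples suffice. By Theorem 3.6, so do $\exp(O(n^{1/3}))$. For the lower bound, argue as in Corollary 4.5 with the largest $b$ that satisfies both $\gamma^{2qb}\ge p$ and $C\lambda b^3\le n$. ∎

## 5 Cases of Polynomial Sample Complexity

Our construction uses an unknown ordering, variables with many children, and tables strong enough to support computation. Each of these is necessary.

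**Proposition 5.1:** *Let $P$ be given by a network in $\mathcal B(n,k,\gamma)$, and let $Q$ be given by any network of in-degree at most $k$. Put $d=k+1$. Then $\min\{1,D_\infty(P,Q)\}\le K\|P-Q\|_1$, where*

1. *$K=4n\gamma^{-2k-1}$, if the two structures share a topological order;*
2. *$K=2(2n+1)^d\gamma^{-d(b+1)}$, if each variable has at most $b$ children in the network of $P$;*
3. *$K=4(2n+2)^d$, if the variables are binary and $\gamma\ge(1-\rho)/2$, where $\rho>0$ is a constant that depends only on $k$.*

**Proof:** For part 1, let $S$ be the union of the two parent sets of $X_i$. Its two tables are $P(x_i\mid\mathbf x_S)$ and $Q(x_i\mid\mathbf x_S)$. Both $P(x_i,\mathbf x_S)$ and $P(\mathbf x_S)$ are at least $\gamma^{2k+1}$. Let $t=\gamma^{-2k-1}\|P-Q\|_1$. If $t\le\frac12$, the logarithms of these marginals under $P$ and $Q$ differ by at most $2t$, so $D_\infty(P,Q)\le4nt$. If $t>\frac12$, there is nothing to prove.

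Part 2 follows from (2) and (3), because $H$ is empty.

For part 3, assume as before that $Q$ is positive. Write $f=\log(P/Q)=\sum_{|T|\le d}c_T\chi_T$, where $\chi_T=\prod_{i\in T}x_i$ and $x_i=\pm1$. For $|S|\le d$, let $P^S$ be obtained from $P$ by replacing the tables of $S$ with fair coins. If $\rho\le\frac12$, then $P^S\le2^dP$. Let $A(S,T)=\mathbb E_{P^S}[\chi_S\chi_T]$, so that $A(T,T)=1$.

We can generate $P^S$ as follows. Declare each variable *active* independently with probability $\rho$. Active variables outside $S$ use the table $(\theta-\frac{1-\rho}2)/\rho$, and all other variables are fair coins. Let $\bar T$ be the smallest superset of $T$ that contains the parents of each of its active members. Given the set of active variables, and for $S\ne T$, the product $\chi_S\chi_T$ has mean zero unless $T$ has an active member and $S\subseteq\bar T$. Indeed, otherwise it contains a fair coin that is independent of its other factors.

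If $\rho\le1/(2k)$, then $|\bar T|$ is dominated by the size of a branching process with $d$ founders, in which each individual has $k$ offspring with probability $1/(2k)$ and none otherwise. All moments of this size are finite. By the Cauchy–Schwarz inequality,

$$\sum_{S\ne T}|A(S,T)|\le\big(d\rho\cdot\mathbb E(|\bar T|+1)^{2d}\big)^{1/2}\le\tfrac12$$

for small enough $\rho$. It follows that

$$\tfrac12\|f\|_\infty\le\tfrac12\sum_T|c_T|\le\sum_S\big|\mathbb E_{P^S}[\chi_Sf]\big|\le(2n+2)^d\,\mathbb E_P|f| .$$

Since $|f|\le\max\{1,\|f\|_\infty\}\,\phi(f)$, the claim follows from (2). ∎

By Lemma 3.4, in each case the MDL procedure answers all queries after polynomially many samples. In case 1 it searches only among structures consistent with the given ordering. Thus, for binary variables and any fixed $k\ge3$, the sample complexity changes from polynomial to $\exp(\Theta(n^{1/3}))$ as the tables are allowed to move away from uniform.

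## 6 Discussion

We have shown that the cost of assessing all unlikely events in a sparse, $\gamma$-bounded network is $\exp(\Theta(n^{1/3}))$, and that the MDL procedure is optimal up to the constant in the exponent. The lower bound does not come from a misspecified model or from poorly estimated tables. Two orientations of the same subnetwork can fit the data equally well and still extrapolate differently.

Most earlier work on the sample complexity of BNs concerns average error. Polynomial bounds are known in entropy distance [Höffgen 1993; Bhattacharyya et al. 2024b] and in $\mathcal L_1$ [Brustle, Cai, and Daskalakis 2020; Bhattacharyya et al. 2024a]. Lemma 3.4 is a bound of this familiar kind. Dividing such bounds, or that of [Friedman and Yakhini 1996], by the probability of the evidence gives only $\exp(O(n))$ for our problem. The bounds of [Greiner, Grove, and Schuurmans 1997] for evaluating queries from samples likewise grow as the inverse of that probability. Chan and Darwiche [2005] observed that entropy distance does not control queries for general distributions. Arora et al. [2023] proved a $2^{\Omega(n)}$ lower bound for learning BNs in $\chi^2$ distance. Their example has an exponentially small table entry, which is the obstacle that $\gamma$-boundedness excludes.

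The closest positive results are those of Abbeel, Koller, and Ng [2005] and of Klivans and Meka [2017], who recover the parameters of factor graphs and Markov random fields and so obtain pointwise approximations. Both need each variable to remain uncertain given *all* the others. For a BN, the resulting bounds are exponential in the number of children, which can be of order $n$. Our treatment of the set $L$ in Theorem 3.3 follows their idea, and part 2 of Proposition 5.1 is essentially known from their work. Lemma 3.1 is what handles the remaining variables. In the lower bound, Lemma 4.1 is classical. The new steps are the use of feedback to hide a linear form, and the exact identity (5).

Several questions remain. Our lower bound requires $k\ge3$, and we do not know whether it holds for $k=2$. For the unrestricted procedure, the exponent in Theorem 3.6 has an extra logarithmic factor that may be unnecessary. We have not located the value of $\gamma$ at which polynomial sample complexity is lost, and it would be interesting to compare it with the noise threshold for reliable computation. Finally, the hard networks are finely tuned and contain exponentially weak dependencies, so our lower bound leaves open the sample complexity for randomly perturbed tables.
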